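# Disjunctive programming and the size of semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $P\subseteq\mathbb R^n$ be a polytope defined by $m$ inequalities and let $L$ be a lattice-free polyhedron with $h$ facets. Balas' formulation of the convex hull of the points of $P$ outside the interior of $L$ has about $mh$ inequalities and $nh$ variables. We prove that both numbers are asymptotically optimal in the worst case, even among semidefinite formulations, in the following sense. There is a constant $c>0$ such that, for all large $m$ and all $2\le h\le 2^{m^c}$, there are explicit $P$ and $L$ for which every semidefinite formulation has size at least $(1-m^{-c})mh$, and every one of size at most $2^{m^{3c}}$ has at least $(1-m^{-c})nh$ variables. In particular, for polytopes with $m$ inequalities and $1\le t\le m^c$ binary variables, the largest linear and semidefinite extension complexities of the mixed-integer hull are both $(1+o(1))\,m2^t$.

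**Keywords** Mixed integer programming · Disjunctive programming · Extended formulations · Semidefinite programming

**Mathematics Subject Classification** 90C11 · 90C22 · 90C57 · 52B11

## 1 Introduction

For polyhedra $P,L\subseteq\mathbb R^n$, let

$$P\backslash L:=\overline{\operatorname{conv}}\,(P-\operatorname{int}L)$$

be the closed convex hull of the points of $P$ outside the interior of $L$. Suppose that $P$ is defined by $m$ inequalities and $L$ has $h$ facets. The standard description of $P\backslash L$, due to Balas [2], contains one copy of the system defining $P$ for each facet of $L$. It has at most $(m+2)h$ inequalities and $n+(n+1)(h-1)$ variables. We ask whether some other description, linear or not, can avoid these copies.

A *semidefinite formulation* of a set $K$, of *size* $r$ and with $d$ *variables*, is a representation

$$K=\{\pi(w): w\in\mathbb R^d,\ Y(w)\succeq0\},$$

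where $\pi$ and $Y$ are affine maps and $Y(w)$ is a symmetric matrix of order $r$. Linear formulations with $r$ inequalities correspond to diagonal $Y$. As in [5], a convex set $K'\supseteq K$ is an *$\varepsilon$-approximation* of $K$ if its width in every direction is at most $1+\varepsilon$ times that of $K$. In particular, $K$ is an $\varepsilon$-approximation of itself.

Logarithms are in base 2. Let $t=\lceil\log h\rceil$ and $S=\mathbb Z^t\times\mathbb R^{n-t}$. We call $(P,L)$ an *$(m,h)$-pair* if

- $P\subseteq[0,1]^t\times\mathbb R^{n-t}$ is a nonempty rational polytope defined by at most $m$ inequalities (so $n<m$),
- $L$ is a full-dimensional rational polyhedron with $h$ facets and no point of $S$ in its interior,
- $P-\operatorname{int}L=P\cap S$.

Our main result is the following.

**Theorem 1** *For every $\gamma>0$ there is $c>0$ with the following property. For all sufficiently large $m$ and all $2\le h\le2^{m^c}$ there is an $(m,h)$-pair $(P,L)$ such that every semidefinite formulation of an $m^{-\gamma}$-approximation of $P\backslash L$*

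*i) has size at least $(1-m^{-c})mh$;*

*ii) has at least $(1-m^{-c})mh$ variables, unless its size exceeds $2^{m^{3c}}$.*

Since $n<m$, on these pairs Balas' system is optimal in both respects up to a factor $1-o(1)$. Saving a constant fraction of its size is impossible, and saving a constant fraction of its variables forces a size that is superpolynomial in $mh$. The constant $c$ that we obtain is very small, and we do not know whether the bounds persist up to $h=2^{\Omega(m)}$.

The pairs in Theorem 1 have $n=(1-o(1))m$. For moderate $h$, the bound on the size holds in much smaller dimension.

**Theorem 2** *There is a constant $C$ such that, for all sufficiently large $m$ and all $2\le h\le\sqrt m$, there is an $(m,h)$-pair $(P,L)$ with $n\le h(\log m)^C$ for which every semidefinite formulation of $P\backslash L$ has size at least $(1-1/\log m)\,mh$.*

Both theorems are proved in Sect. 2. We first explain what they mean for mixed integer programming.

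When $\operatorname{int}L$ contains no point of $S$, the valid inequalities for $P\backslash L$ are cuts for $P\cap S$, and for rational $P$ all cuts arise in this way [11]. Splits, where $h=2$, are cheap: Andersen et al. [1] show that intersection cuts from basic relaxations describe $P\backslash L$. For general $L$, Conforti and Del Pia [4] apply Carathéodory's theorem to Balas' system and prove that relaxations of $P$ with $n(h-1)$ inequalities suffice, and that this number is tight. Their theorem measures the cost of $h$ terms for a single cut, while ours measure it for the whole hull. In Theorem 2 with $h$ fixed, each essential cut comes from polylogarithmically many inequalities of $P$, yet every formulation is asymptotically as large as $h$ copies of all of them. The size bound of Theorem 1 also holds for formulations of the cone of valid inequalities for $P\backslash L$, that is, for cut-generating programs.

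The case $h=2^t$ determines the worst-case cost of convexifying $t$ binary variables. The *linear* (respectively *semidefinite*) *extension complexity* of a polytope is the least size of a linear (respectively semidefinite) formulation of it.

**Corollary 1** *There is $c>0$ such that the following holds as $m\to\infty$, uniformly for $1\le t\le m^c$. Over all polytopes $P$ defined by at most $m$ inequalities, the largest linear and the largest semidefinite extension complexity of $\operatorname{conv}(P\cap(\{0,1\}^t\times\mathbb R^{n-t}))$ are both $(1+o(1))\,m2^t$.*

Indeed, Balas' formulation for the $2^t$ slices has size at most $(m+1)2^t$, and Theorem 1 gives the lower bound. The proof also yields a statement that does not involve disjunctions.

**Corollary 2** *For all sufficiently large $N$ there is a 0/1 polytope with $N$ vertices and dimension $(\log N)^{O(1)}$ whose semidefinite extension complexity is at least $(1-1/\log N)N$. Every semidefinite formulation of it of size less than $2^{(\log N)^4}$ has at least $(1-1/\log N)N$ variables.*

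The closest earlier work is by Conforti et al. [5]. They prove that linear formulations of polynomial size for the convex hull of two polytopes can require $\Omega(n)$ additional variables, even for a lift-and-project disjunction. They also obtain $\Omega(n/\log n)$ for $\varepsilon$-approximations with fixed $\varepsilon$, a range that Theorem 1 does not cover. Their proof counts facets. It therefore does not apply to semidefinite formulations, and it cannot give more than $O(n^2)$ variables for $P\backslash L$, however large $h$ is.

Concerning size, Fiorini et al. [7] prove that the correlation polytope, a mixed 0-1 hull with $t$ binary variables and $O(t^2)$ inequalities, has linear extension complexity $2^{\Omega(t)}$. Kaibel and Weltge [12] obtain $1.5^t$. Kwan et al. [13] construct polytopes with at most $N$ vertices, dimension $N^{o(1)}$ and linear extension complexity $N^{1-o(1)}$; Corollary 2 strengthens this in the dimension, the bound and the class of formulations. Lee et al. [14] prove the first superpolynomial semidefinite lower bounds for explicit polytopes. See also the recent preprint [17] on exponential bounds.

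Our proof has two steps. The first adapts the pseudo-density and degree-splitting argument of [14]. It shows that most vertices of the hull own a noticeable share of some direction in the matrix inequality. The second combines many such directions for each vertex, and turns this share into almost a full unit of size and almost a full variable. This step removes the losses of the first. It is inspired by the rank bounds for design matrices of Barak et al. [3].

## 2 Proof of main result

We write $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and we use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\mathbb E$ denotes the average over a uniformly random vector of signs.

We need three known results. The first is the semidefinite version [7,8] of Yannakakis' factorization theorem [16]. We include the proof in order to keep track of the variables.

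**Lemma 1** *Let $K\neq\emptyset$ have a semidefinite formulation of size $r$ with $d$ variables. There are positive semidefinite matrices of order $r+1$, one matrix $Y_x$ for each $x\in K$ and one matrix $X_\phi$ for each affine function $\phi$ that is nonnegative on $K$, such that $\phi(x)=\langle X_\phi,Y_x\rangle$. The matrices $Y_x$ span a space of dimension at most $d+1$.*

*Proof* Let $w^0$ be in the relative interior of $W=\{w:Y(w)\succeq0\}$. The kernel of $Y(w^0)$ is contained in that of $Y(w)$ for all $w\in W$, hence for all $w\in\operatorname{aff}W$. After restricting $w$ to $\operatorname{aff}W$ and the matrices to the range of $Y(w^0)$, the constraint $Y(w)\succeq0$ is strictly feasible. Semidefinite duality then gives $X\succeq0$ and $\alpha\ge0$ with $\phi(\pi(w))=\langle X,Y(w)\rangle+\alpha$ on $\operatorname{aff}W$. Take $X_\phi=X\oplus\alpha$ and $Y_x=Y(w)\oplus1$, for any $w\in W$ with $\pi(w)=x$. □

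The second is due to Grigoriev [9]. The bound on $|D|$ is from [14, Theorem 5.3], where the statement is written in 0/1 coordinates.

**Lemma 2** *For every odd $s\ge3$ there is $D:\{-1,1\}^s\to\mathbb R$ such that $|D|\le s^{3/2}$, $\mathbb E\,D(z)=1$, $\mathbb E\,D(z)(z_1+\dots+z_s)^2=0$, and $\mathbb E\,D(z)p(z)^2\ge0$ for every polynomial $p$ of degree at most $s/2$.*

The third is the expander of Guruswami et al. [10, Theorem 3.3].

**Lemma 3** *Let $E$ be an irreducible polynomial of degree $\nu$ over the field $\mathbb F_s$, and let $g\ge2$ and $l\ge1$ be integers. For a polynomial $f$ over $\mathbb F_s$ of degree less than $\nu$ and for $u\in\mathbb F_s$, let*

$$\Gamma(f,u)=\big(f(u),\,(f^{g}\bmod E)(u),\dots,(f^{g^{l-1}}\bmod E)(u)\big)\in\mathbb F_s^l.$$

*For every set $\mathcal F$ of at most $g^l$ such polynomials,*

$$|\{(u,\Gamma(f,u)):f\in\mathcal F,\ u\in\mathbb F_s\}|\ge\big(s-(\nu-1)(g-1)l\big)|\mathcal F|.$$

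From now on $s$ is a sufficiently large prime, and

$$\nu=\lfloor s^{1/3}\rfloor,\qquad\beta=s^{62},\qquad V=\{0,\dots,2^\nu-1\}.$$

For $i\in V$, let $f_i$ be the polynomial over $\mathbb F_s\subseteq\mathbb F_\beta$ whose coefficients are the binary digits of $i$. We use Lemma 3 with $g=\lceil\sqrt s\rceil$ and $l=16$, so that $g^l\ge s^8$ and $s-(\nu-1)(g-1)l\ge3s/4$.

Fix a nonempty set $J\subseteq V\times V$ and let $N=|J|$. In the proof of Theorem 1, the element $(i,k)$ will index the $k$th vertex of the $i$th term of the disjunction. Let $\Omega=\mathbb F_s\times\mathbb F_s^{16}\times\mathbb F_s^{16}$, and associate with $j=(i,k)\in J$ the $s$-element set

$$T_j=\{(u,\Gamma(f_i,u),\Gamma(f_k,u)):u\in\mathbb F_s\}\subseteq\Omega.$$

**Corollary 3** *If $U\subseteq\Omega$ and $|U|\le s^8$, then $|U\cap T_j|>s/2$ for at most $s^{16}$ elements $j\in J$.*

*Proof* Let $U'$ be the projection of $U$ onto the first two factors of $\Omega$. If $|U\cap T_{(i,k)}|>s/2$, then $U'$ contains more than half of the set $\{(u,\Gamma(f_i,u)):u\in\mathbb F_s\}$. If this happened for $s^8$ values of $i$, the union of the corresponding sets would have at most $s^8+s^9/2<3s^9/4$ elements, contradicting Lemma 3. So there are fewer than $s^8$ choices for $i$, and likewise for $k$. □

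For $a\in\{-1,1\}^\Omega$, let $D_j(a)$ be the function of Lemma 2 evaluated on the coordinates of $a$ in $T_j$, taken in a fixed order. For a symmetric matrix $F$, let $\lambda^-(F)=\max\{0,-\lambda_{\min}(F)\}$. The next lemma is our variant of the argument in [14], with a moment estimate in place of entropy maximization.

**Lemma 4** *Let $M\subseteq J$, and let $Y_j$, $j\in M$, be positive semidefinite matrices of order $r\le2^s$ with $\sum_{j\in M}Y_j\preceq I$ and $\|Y_j\|\le s^{-30}$. Then $F(a)=\sum_{j\in M}D_j(a)Y_j$ satisfies $\mathbb E\,\lambda^-(F(a))\le s^{-3}$.*

*Proof* Since $|D_j|\le s^2$, we have $\|F(a)\|\le s^2$. Thus $G(a)=I-s^{-2}F(a)$ is positive semidefinite. Let $\mu_p=\mathbb E\operatorname{tr}G(a)^p$, $q=s^7$ and $R(a)=G(a)^q$. The entries of $R$ have degree at most $qs=s^8$ in $a$, so

$$R(a)=\sum_{U\subseteq\Omega,\ |U|\le s^8}R_U\prod_{\omega\in U}a_\omega$$

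for some matrices $R_U$. By Parseval's identity, $\sum_U\|R_U\|_F^2=\mu_{2q}$.

For $j\in M$ write $R=R_j^-+R_j^+$, where $R_j^-$ collects the terms with $|U\cap T_j|\le s/2$. For a matrix-valued function $Z$ of $a$, let $|Z|_j^2=\mathbb E\|Y_j^{1/2}Z(a)\|_F^2$. Parseval's identity gives $|R_j^-|_j\le|R|_j$. Together with Corollary 3, it also gives

$$\sum_{j\in M}|R|_j^2\le\mu_{2q},\qquad\sum_{j\in M}|R_j^+|_j^2=\sum_U\ \sum_{j\in M:\,|U\cap T_j|>s/2}\|Y_j^{1/2}R_U\|_F^2\le s^{-14}\mu_{2q}.\tag{1}$$

Once the coordinates of $a$ outside $T_j$ are fixed, each entry of $Y_j^{1/2}R_j^-$ is a polynomial of degree at most $s/2$ in the remaining ones. Hence $\mathbb E\,D_j\|Y_j^{1/2}R_j^-\|_F^2\ge0$ by Lemma 2. Moreover

$$\|Y_j^{1/2}R\|_F^2-\|Y_j^{1/2}R_j^-\|_F^2=\langle Y_j^{1/2}R_j^+,\,Y_j^{1/2}(R+R_j^-)\rangle.$$

The Cauchy–Schwarz inequality now yields

$$\mathbb E\,D_j\|Y_j^{1/2}R\|_F^2\ge-2s^2\,|R_j^+|_j\,|R|_j.$$

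We sum over $j\in M$. The left-hand sides add up to $\mathbb E\operatorname{tr}(FG^{2q})=s^2(\mu_{2q}-\mu_{2q+1})$. By Cauchy–Schwarz and (1), the right-hand sides add up to at least $-2s^{-5}\mu_{2q}$. Therefore $\mu_{2q+1}\le(1+s^{-6})\mu_{2q}$.

Hölder's inequality, applied to the $r$ eigenvalues of $G(a)$, gives $\mu_{2q}\le r^{1/(2q+1)}\mu_{2q+1}^{2q/(2q+1)}$. It follows that $\mu_{2q+1}\le r(1+s^{-6})^{2q+1}$. Since $1+s^{-2}\lambda^-(F)=\max\{1,\|G\|\}$, Jensen's inequality shows that

$$1+s^{-2}\,\mathbb E\,\lambda^-(F)\le(1+\mu_{2q+1})^{1/(2q+1)}\le(2r)^{1/(2q+1)}(1+s^{-6}).$$

Finally, $(2r)^{1/(2q+1)}\le2^{s^{-6}}\le1+s^{-6}$. Hence $\mathbb E\,\lambda^-(F)\le3s^{-4}\le s^{-3}$. □

We next introduce a second family of sets. For $b=(\xi,\zeta)\in\mathbb F_\beta^2$, define the *block*

$$J_b=\{(i,k)\in J:f_i(\xi)+\xi^\nu f_k(\xi)=\zeta\}.$$

Each element of $J$ lies in exactly $\beta$ of the $\beta^2$ blocks. Two distinct elements lie together in at most $2\nu$ blocks, because they correspond to distinct polynomials of degree less than $2\nu$.

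For $a\in\{-1,1\}^\Omega$, $b\in\mathbb F_\beta^2$ and $j\in J$, let

$$\varphi_{a,b}(j)=\begin{cases}\big(\sum_{\omega\in T_j}a_\omega\big)^2-1&\text{if }j\in J_b,\\[2pt]0&\text{otherwise.}\end{cases}\tag{2}$$

Since $s$ is odd, $0\le\varphi_{a,b}(j)\le s^2-1$. These numbers will be the slacks of valid inequalities.

**Theorem 3** *Let $0\le\eta\le s^{-200}$, and let $X_{a,b}$ and $Y_j$ be positive semidefinite matrices of order $r$ such that*

$$\langle X_{a,b},Y_j\rangle=\varphi_{a,b}(j)+\eta\qquad\text{for all }a\in\{-1,1\}^\Omega,\ b\in\mathbb F_\beta^2,\ j\in J.$$

*Then $r\ge(1-6/s)N$. If $r\le2^s$, then the matrices $Y_j$ span a space of dimension at least $(1-6/s)N$.*

*Proof* Since $N\le4^\nu\le2^s$, we may assume $r\le2^s$. Restrict all matrices to the range of $\Sigma=\sum_{j\in J}Y_j$, and then replace $Y_j$ with $\Sigma^{-1/2}Y_j\Sigma^{-1/2}$ and $X_{a,b}$ with $\Sigma^{1/2}X_{a,b}\Sigma^{1/2}$. This preserves the inner products and the dimension of the span of the $Y_j$, and it does not increase $r$. So we assume

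$$\sum_{j\in J}Y_j=I.\tag{3}$$

For each $b$, let $\bar Y_b=\sum_{j\in J-J_b}Y_j$. Let $\Pi_b$ be the orthogonal projector onto the sum of the eigenspaces of $\bar Y_b$ with eigenvalue at most $1/\beta$, and let

$$M_b=\{j\in J_b:\|\Pi_bY_j\Pi_b\|\le s^{-30}\}.$$

We first show that the sets $M_b$ are small on average. Fix $b$ and let $F(a)=\sum_{j\in M_b}D_j(a)Y_j$, so that $\|F(a)\|\le s^2$. By Lemma 2,

$$\mathbb E\,\langle F(a),X_{a,b}\rangle=-(1-\eta)|M_b|.\tag{4}$$

Write $X=X_{a,b}$, $\Pi=\Pi_b$ and $\Pi'=I-\Pi$. By (3), and since $\Pi'\preceq\beta\bar Y_b$,

$$\operatorname{tr}X\le\min\{s^2|J_b|+\eta N,\ s^2N\},\qquad\operatorname{tr}(\Pi'X)\le\beta\eta N.$$

From $F-\Pi F\Pi=\Pi'F+\Pi F\Pi'$ we obtain

$$|\langle F-\Pi F\Pi,X\rangle|\le2\|F\|\,\|X^{1/2}\|_F\,\|\Pi'X^{1/2}\|_F\le2s^3\sqrt{\beta\eta}\,N\le2s^{-66}N.$$

On the other hand $\langle\Pi F\Pi,X\rangle\ge-\lambda^-(\Pi F\Pi)\operatorname{tr}X$, and Lemma 4 applies to the matrices $\Pi Y_j\Pi$, $j\in M_b$. Together with (4), this gives

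$$(1-\eta)|M_b|\le s^{-3}(s^2|J_b|+\eta N)+2s^{-66}N\le|J_b|/s+3s^{-66}N.$$

We sum over the $\beta^2$ blocks and use $\sum_b|J_b|=\beta N$ and $\beta=s^{62}$. The result is $(1-\eta)\sum_b|M_b|\le(s^{-1}+3s^{-4})\beta N$, and so $\sum_b|M_b|\le2\beta N/s$.

For $j\in J$ let $B_j=\{b:j\in J_b-M_b\}$, and let $J'=\{j\in J:|B_j|\ge\beta/2\}$. Each element of $J-J'$ belongs to more than $\beta/2$ sets $M_b$. Hence

$$|J'|\ge(1-4/s)N.\tag{5}$$

Now fix $j\in J'$. For every $b\in B_j$ there is a unit vector $v_b$ in the range of $\Pi_b$ with

$$v_b^TY_jv_b>s^{-30},\qquad\sum_{j'\in J-J_b}v_b^TY_{j'}v_b\le1/\beta.\tag{6}$$

Define $W_j=\sum_{b\in B_j}v_bv_b^T$ and $\Lambda_j=\langle W_j,Y_j\rangle$. Then

$$\Lambda_j\ge s^{-30}|B_j|\ge s^{32}/2.\tag{7}$$

We claim that $\|W_j\|\le\Lambda_j+s$. The norm $\|W_j\|$ is the maximum of $\|v\|^2$ over the vectors $v=\sum_{b\in B_j}\alpha_bv_b$ with $\sum_b\alpha_b^2=1$. For such a vector, (3) gives $\|v\|^2=\sum_{j'\in J}v^TY_{j'}v$, and $v^TY_jv\le\Lambda_j$ by Cauchy–Schwarz. For $j'\ne j$, split $B_j$ into the at most $2\nu$ blocks that contain $j'$ and the at most $\beta$ blocks that do not. Again by Cauchy–Schwarz,

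$$v^TY_{j'}v\le4\nu\sum_{b\in B_j:\,j'\in J_b}\alpha_b^2\,v_b^TY_{j'}v_b+2\beta\sum_{b\in B_j:\,j'\notin J_b}\alpha_b^2\,v_b^TY_{j'}v_b.$$

By (3) and (6), the right-hand sides add up, over all $j'\ne j$, to at most $4\nu+2\le s$. This proves the claim.

Since $\Lambda_j\le\|W_j\|\operatorname{tr}Y_j$, the claim and (7) give $\operatorname{tr}Y_j\ge\Lambda_j/(\Lambda_j+s)\ge1-2/s$ for every $j\in J'$. By (3) and (5),

$$r=\sum_{j\in J}\operatorname{tr}Y_j\ge(1-2/s)|J'|\ge(1-6/s)N.$$

It remains to bound the dimension of the span of the $Y_j$. This dimension is at least the rank of the matrix $H$ with entries

$$H_{jj'}=\langle W_j,Y_{j'}\rangle/\Lambda_j,\qquad j,j'\in J'.$$

The matrix $H$ is nonnegative and has unit diagonal. By (3) and (7), row $j$ sums to at most $|B_j|/\Lambda_j\le s^{30}$. For $j'\ne j$, a block in $B_j$ contributes at most $1$ to $\langle W_j,Y_{j'}\rangle$ if it contains $j'$, and at most $1/\beta$ otherwise. Thus $H_{jj'}\le(2\nu+1)/\Lambda_j\le2s^{-31}$, and consequently $\|I-H\|_F^2\le2|J'|/s$.

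The matrix $I-H$ fixes every vector in the kernel of $H$, so this kernel has dimension at most $\|I-H\|_F^2$. Hence $\operatorname{rank}H\ge(1-2/s)|J'|\ge(1-6/s)N$. □

To apply Theorem 3 we express $\varphi_{a,b}$ as a linear function of few coordinates. For $u,u'\in\mathbb F_s$ and $\xi\in\mathbb F_\beta$, call $(\Gamma(f_i,u),\Gamma(f_i,u'),f_i(\xi))$ the *$(u,u',\xi)$-label* of $i\in V$. Let $e(i)$ be the 0/1 vector with one coordinate for each triple $(u,u',\xi)$ and each possible value of the corresponding label. This coordinate equals $1$ exactly when the label of $i$ takes that value. The vector $e(i)$ has length $\ell=s^{158}$. It can be computed from the digits of $i$ in time polynomial in $s$, hence by a Boolean circuit of size polynomial in $s$.

Let $b=(\xi,\zeta)$. Expanding the square in (2) writes $\varphi_{a,b}(i,k)$ as a sum over the pairs $u\ne u'$, in which each term depends only on the $(u,u',\xi)$-labels of $i$ and $k$. Therefore there are matrices $C_{a,b}$ such that

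$$\varphi_{a,b}(i,k)=\langle C_{a,b},\,e(i)e(k)^T\rangle\qquad\text{for all }(i,k)\in J.\tag{8}$$

The following lemma realizes such products by a disjunction, using the inequalities of McCormick [15]. Its point is that $P$ contains only one copy of the system defining $Q$.

**Lemma 5** *Let $h\ge2$ and $t=\lceil\log h\rceil$, and identify each integer $0\le i<2^t$ with its vector of binary digits. Let $Q\subseteq\mathbb R^{n_0}$ be a nonempty rational polytope defined by $m_0$ inequalities, and let $\psi:Q\to[0,1]^{\ell_2}$ be a rational affine map. Let $\theta:\{0,1\}^t\to\{0,1\}^{\ell_1}$ be computed by a circuit with $\sigma$ binary AND gates and NOT gates. Then there is an $(m,h)$-pair $(P,L)$ in $\mathbb R^n$, with $m-m_0$ and $n-n_0$ both $O(\sigma+t+\ell_1\ell_2)$, such that a coordinate projection of $P\backslash L$ equals*

$$\operatorname{conv}\{\theta(i)\psi(x)^T:0\le i<h,\ x\in Q\}.$$

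*Proof* Let $y\in\mathbb R^t$ denote the first $t$ variables. Write $i_1,\dots,i_t$ for the digits of $i$, with $i_t$ the most significant. Call $i$ *short* if $h-2^{t-1}\le i<2^{t-1}$. Let $t_i=t-1$ if $i$ is short, and $t_i=t$ otherwise. Every vector in $\{0,1\}^t$ begins with exactly one of the strings $(i_1,\dots,i_{t_i})$, $0\le i<h$.

Let $L$ be defined by the inequalities

$$\delta_i(y):=\sum_{u\le t_i:\ i_u=0}y_u+\sum_{u\le t_i:\ i_u=1}(1-y_u)\ge0,\qquad0\le i<h.$$

At $y=i$ the $i$th inequality is tight and all the others are strict. So $L$ is full-dimensional and has $h$ facets. Given $y\in\mathbb Z^t$, replace its positive entries with $1$ and the others with $0$. The result begins with the string of some $i<h$, and then $\delta_i(y)\le0$. Hence $\operatorname{int}L$ contains no point of $S$.

If $p\in\{0,1\}$ and $p'\in[0,1]$, the inequalities

$$z\ge0,\qquad z\le p,\qquad z\le p',\qquad z\ge p+p'-1\tag{9}$$

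are equivalent to $z=pp'$. We encode a circuit with input $y$ by one new variable and one copy of (9) for each AND gate, and by the expression $1-p$ for each NOT gate. Let $P$ be defined by the following constraints:

- $y\in[0,1]^t$ and $x\in Q$;
- the encoding of the circuit for $\theta$;
- for each entry $Z_{uv}$ of an $\ell_1\times\ell_2$ matrix of new variables, a copy of (9) with $z=Z_{uv}$, with $p$ the $u$th output of the circuit, and with $p'=\psi_v(x)$;
- if $h<2^t$, the inequality $y_t\le1-\chi$, together with the encoding of a circuit with $O(t)$ gates whose output $\chi$ is $1$ exactly when $y_1,\dots,y_{t-1}$ are the digits of a short integer.

Then $P$ is a polytope with the stated numbers of inequalities and variables.

A point of $P$ lies outside $\operatorname{int}L$ if and only if $\delta_i(y)=0$ for some $i<h$. This means that $y$ begins with the string of $i$, which by the last constraint is equivalent to $y=i$. Hence $P-\operatorname{int}L=P\cap S$. For $y=i$ and each $x\in Q$, the remaining variables have exactly one feasible value, and $Z=\theta(i)\psi(x)^T$. The projection onto $Z$ is therefore as claimed. □

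We can now derive the main result.

*Proof of Theorem 1* Let $m_1\ge1$ and $h\ge2$ be at most $2^\nu$. Apply Lemma 5 with $\theta=e$, with $Q$ the simplex $\{x\in\mathbb R^{m_1}:x\ge0,\ \sum_kx_k=1\}$, and with $\psi(x)=\sum_{k=0}^{m_1-1}x_ke(k)$. For some absolute integer constant $C_0\ge202$, we obtain an $(m_1+s^{C_0},h)$-pair $(P,L)$ such that $P\backslash L$ projects onto

$$\operatorname{conv}\{e(i)e(k)^T:(i,k)\in J\},\qquad J=\{0,\dots,h-1\}\times\{0,\dots,m_1-1\}.$$

Let $c=\min\{\gamma,1/2\}/(5C_0)$. For large $m$, choose a prime $s$ with $m^{4c}\le s\le2m^{4c}$. Then $s^{C_0}\le\min\{m^\gamma,\sqrt m\}$ and $2^\nu\ge2^{m^c}\ge\max\{h,m\}$. Set $m_1=m-s^{C_0}$, so that $(P,L)$ is an $(m,h)$-pair and $N=m_1h$.

For $j=(i,k)\in J$, let $x^j$ be a point of $P\backslash L$ with $Z=e(i)e(k)^T$. By (8), the linear function $\phi_{a,b}=\langle C_{a,b},Z\rangle$ takes the value $\varphi_{a,b}(j)$ at $x^j$, and it lies between $0$ and $s^2$ on $P\backslash L$. Let $K$ be an $m^{-\gamma}$-approximation of $P\backslash L$. Comparing widths shows that $\phi_{a,b}\ge-m^{-\gamma}s^2\ge-s^{-200}$ on $K$.

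Suppose that $K$ has a semidefinite formulation of size $r$ with $d$ variables. Lemma 1, applied to the points $x^j$ and the functions $\phi_{a,b}+s^{-200}$, produces matrices of order $r+1$ that satisfy the hypothesis of Theorem 3. Hence $r+1\ge(1-6/s)m_1h$. If $r\le2^{m^{3c}}$, then $r+1\le2^s$, and so also $d+1\ge(1-6/s)m_1h$. For large $m$,

$$(1-6/s)m_1h-1\ge(1-6m^{-4c}-m^{-1/2}-m^{-1})\,mh\ge(1-m^{-c})\,mh.$$

This proves i) and ii). □

The same argument gives the size bound for the cone of affine functions that are nonnegative on $P\backslash L$, as announced in Sect. 1. The $\phi_{a,b}$ are points of this cone, and evaluation at $x^j$ is a nonnegative linear function on it. So Lemma 1 again produces the matrices required by Theorem 3, now with $\eta=0$.

We end with the two low-dimensional constructions. Both use sets of the form $J=\{0\}\times\{0,\dots,N-1\}$. With $z_{a,b}=C_{a,b}^Te(0)$, Eq. (8) becomes

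$$\varphi_{a,b}(0,k)=e(k)^Tz_{a,b}.\tag{10}$$

*Proof of Corollary 2* Choose a prime $s$ between $(\log N)^4$ and $2(\log N)^4$, so that $2^\nu\ge N$. The 0/1 vectors $e(0),\dots,e(N-1)\in\mathbb R^\ell$ are distinct, because the values of $f_k$ on $\mathbb F_\beta$ determine $k$. Hence their convex hull has $N$ vertices. By (10), each $z_{a,b}$ defines a linear function that is nonnegative on this polytope. Both claims follow from Lemma 1 and Theorem 3 with $\eta=0$. □

*Proof of Theorem 2* Choose a prime $s$ between $(\log m)^4$ and $2(\log m)^4$. Let $N\le m$, let $\kappa$ be a positive integer that bounds the absolute values of all entries of the vectors $z_{a,b}$, and let

$$Q=\{z\in[-\kappa,\kappa]^\ell:e(k)^Tz\ge0,\ 0\le k<N\},\qquad\psi(z)=\Big(1,\frac{z+\kappa\mathbf 1}{2\kappa}\Big).$$

By (10), every $z_{a,b}$ belongs to $Q$. For $i<h$, let $\theta(i)$ be the unit vector of $\mathbb R^h$ with index $i$, which is computed with $O(ht)$ gates. For some absolute constant $C$, Lemma 5 gives a pair $(P,L)$ with $n\le h(\log m)^C$ and at most $N+h(\log m)^C$ inequalities. We take $N=m-\lceil h(\log m)^C\rceil$.

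The quantity $e(k)^Tz$ is a linear function of $\psi(z)$. Let $\phi_{i,k}$ be this function applied to row $i$ of $Z$. At $Z=\theta(i')\psi(z)^T$ it equals $e(k)^Tz$ if $i'=i$, and $0$ otherwise. In particular it is nonnegative on $P\backslash L$.

Consider a semidefinite formulation of $P\backslash L$ of size $r$. Lemma 1 assigns positive semidefinite matrices of order $r+1$ to points and to functions. We denote by $X^{i}_{a,b}$ the matrix of a point with $Z=\theta(i)\psi(z_{a,b})^T$, and by $Y^i_k$ the matrix of $\phi_{i,k}$. Then

$$\langle X^{i}_{a,b},Y^{i}_k\rangle=\varphi_{a,b}(0,k),\qquad\langle X^{i}_{a,b},Y^{i'}_k\rangle=0\quad\text{for }i'\ne i.$$

We finish with the standard argument for block-diagonal matrices (see [6]). Let $E_{-1}=\{0\}$, and let $E_i$ be the sum of the ranges of all $Y^{i'}_k$ with $i'\le i$. The matrices $X^i_{a,b}$ vanish on $E_{i-1}$, and the matrices $Y^i_k$ have range in $E_i$. Their inner products are therefore unchanged when both are compressed to $E_i\cap E_{i-1}^\perp$. By Theorem 3, each of these $h$ mutually orthogonal spaces has dimension at least $(1-6/s)N$. Thus $r+1\ge(1-6/s)Nh$. Since $s\ge(\log m)^4$ and $h\le\sqrt m$, this gives $r\ge(1-1/\log m)\,mh$ for large $m$. □
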